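# A Noise Barrier for MeFBO: The Sharp Constant-Penalty Threshold with One Local Step, and a Lower-Level Dimension Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

MeFBO is a federated bilevel method that penalizes the gap between the lower-level objective and its Moreau envelope. With steps of order $T^{-1/2}$, its analysis permits penalties up to $T^p$ for $p<1/4$. We show that this exponent is sharp for one local step and a constant penalty. For every $p>1/4$, we construct smooth instances with identical clients and additive Gaussian noise on which, with high probability, the upper-level iterate stays where the true hypergradient is bounded away from zero. If the two lower-level copies have unequal step sizes, a scalar strongly convex instance suffices. Equal step sizes cancel the shared noise exactly, yet the failure returns for a nonconvex lower level in two dimensions.

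The dimension is essential to this mechanism. With equal steps, a frozen upper-level variable, and a smooth lower level that is strongly convex outside a bounded set, the mean hypergradient estimate is bounded in the penalty $c$ in dimension one. In every higher dimension it can grow like $c^{1-\alpha}$ for any fixed $\alpha>0$.

## 1 Introduction

Penalty methods solve bilevel problems without second derivatives. They approximate the original problem well only when the penalty is large, but a large penalty also amplifies noise. MeFBO [1] brings the Moreau envelope penalty of Liu et al. [2] to federated problems with nonconvex lower levels. Its fixed-step guarantee [1, Theorem 3.4] keeps the penalty below order $T^{1/4}$.

One detail of MeFBO suggests that this restriction could be removed. The lower-level variable $y$ and the proximal variable $\theta$ are updated with the same sample [1, Eq. (9)]. If their step sizes agree, additive noise disappears from the update of $y-\theta$. This raises a question:

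> Does the shared sample allow MeFBO to use a larger penalty, and does the answer survive the loss of lower-level convexity?

Three difficulties stand in the way of a negative answer.

**A large residual need not mean a bad solution.** Fluctuations of $y$ can inflate the residual even when $x$ is accurate. We must show that $x$ itself is wrong.

**Exact noise cancellation.** With equal steps and a $\mu$-strongly convex lower level, $\|y-\theta\|=O(1/(\mu c))$ on every sample path. A counterexample must separate two trajectories driven by identical noise.

**Separation need not cause bias.** Two distant trajectories can have the same distribution. We need a systematic force on $x$.

### 1.1 MAIN CONTRIBUTIONS

All results concern one local step, a constant penalty $c$, and identical clients with additive Gaussian noise. Let $\lambda$ be the step for $\theta$, let $r\lambda$ be the step for $(x,y)$, and let $\nu=\lambda\sigma^2/(2P)$, where $P$ clients participate per round.

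- **A trap above the threshold.** For each $r\in(0,1]$, MeFBO can be trapped for $T$ rounds once $c$ exceeds $\nu^{-1/2}$ by a polylogarithmic factor (Theorem 3.5). The case $r=1$ uses two lower-level dimensions. For small $r$, a matching upper bound identifies the exponent $1/4$ (Corollary 3.6).
- **A dimension dichotomy.** For $r=1$ and frozen $x$, under the regularity in Assumption 3.3, the worst-case growth exponent in $c$ of the mean hypergradient estimate is $0$ if $d_y=1$ and $1$ if $d_y\ge2$ (Theorem 3.7).
- **The scalar limit.** In that setting with $d_y=1$, the mean estimate approaches the gradient of a Gibbs relaxation as $c\to\infty$ and $\lambda\to0$ at fixed $\nu$.

Table 1: Effect of the shared sample.

| Step ratio | Lower level | Behavior at large penalty |
|---|---|---|
| $r<1$, as in [1] | scalar, strongly convex | can be trapped |
| $r=1$ | strongly convex | estimate bounded, by contraction |
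| $r=1$ | scalar, nonconvex | mean estimate bounded (frozen $x$, Assumption 3.3) |
| $r=1$ | nonconvex, $d_y\ge2$ | can be trapped |

These are lower bounds for MeFBO, not for all algorithms. They do not use Theorem 3.4 of [1].

### 1.2 RELATED WORK

For strongly convex lower levels, recent papers prove $\Omega(\epsilon^{-6})$ lower bounds under bounded variance [3, 4, 5]. Evaluating a smooth sample at two points permits faster methods [6]. Our noise is additive and shared, the most favorable case for that technique. Recent distributed methods without lower-level strong convexity [7, 8] provide upper bounds. We know of no earlier result on the largest penalty that MeFBO tolerates.

Bias of order $\sqrt\lambda$ is known in nonsmooth stochastic approximation [9]. Our example for $r<1$ turns a bias of this type into a barrier. Gibbs relaxations of bilevel problems appear in [10], and estimating their gradients from two nearby Gibbs distributions goes back to equilibrium propagation [11]. Assaraf et al. [12] give sufficient conditions for estimating such derivatives by linearizing a diffusion.

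The closest precursor of our planar example is due to Burdzy, Chen and Jones [13]. They found that the separation exponent of synchronously coupled reflected Brownian motions vanishes outside a disc. We borrow this geometry and prove a moment lower bound for a smooth potential in discrete time. Homogeneous test functions for the separation follow Baxendale and Stroock [14]. The one-dimensional change of distance is in the spirit of Chen and Wang [15].

## 2 PROPOSED APPROACH

### 2.1 THE MEFBO RECURSION

The problem is to minimize $F(x,y)$ subject to $y\in S(x):=\arg\min G(x,\cdot)$. When $S(x)=\{y^*(x)\}$, write $\Phi(x)=F(x,y^*(x))$. Following [1], put

$$\Upsilon(x,y,\theta)=\frac{F(x,y)}c+G(x,y)-G(x,\theta)-\frac{\|y-\theta\|^2}{2\gamma},\qquad \Upsilon_c=\max_\theta\Upsilon,\qquad R_c=\|\nabla\Upsilon_c\|^2 .$$

The quantity $c^2R_c$ is the residual in the units of $F$.

Let $w_t=y_t-\theta_t$. Under Assumption 3.1 below, Algorithm 1 of [1] is exactly

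$$\begin{aligned}
\theta_{t+1}&=\theta_t-\lambda\big[\nabla_yG(x_t,\theta_t)-w_t/\gamma\big]+\sqrt{2\lambda\nu}\,\xi_t,\\
y_{t+1}&=y_t-r\lambda\big[\nabla_yF(x_t,y_t)/c+\nabla_yG(x_t,y_t)-w_t/\gamma\big]+r\sqrt{2\lambda\nu}\,\xi_t,\\
x_{t+1}&=x_t-r\lambda h_t,\qquad h_t=\nabla_xF(x_t,y_t)/c+\nabla_xG(x_t,y_t)-\nabla_xG(x_t,\theta_t),
\end{aligned}\tag{1}$$

with independent standard Gaussian vectors $\xi_t$. The hypergradient estimate is $ch_t$. For $r=1$,

$$w_{t+1}=w_t-\lambda\big[\nabla_yG(x_t,y_t)-\nabla_yG(x_t,\theta_t)\big]-\lambda\nabla_yF(x_t,y_t)/c.\tag{2}$$

### 2.2 PROPOSED INSTANCES

Each instance is built from a landscape $G_0$, a coupling function $b$, and a reference noise level $\nu_0$.

**For $r<1$.** Take $G_0(y)=y^2/2$, $b(y)=\cos y$, and $\nu_0=1$.

**For $r=1$.** The landscape is a planar bowl containing a plateau with one round hill. Fix $\alpha\in(0,1/4]$, and put $a=\alpha^2/32$ and $R_0=e^{2/a}$. Choose $o\in\mathbb R^2$ with $\|o\|=R_0+4$, and let $\varrho$ denote distance from $o$. Set

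$$H(\varrho)=e^{-1/(1+\eta-\varrho)}\quad(\varrho<1+\eta),\qquad H(\varrho)=0\quad(\varrho\ge1+\eta).$$

Lemma A.3 fixes $\eta$ and $\nu_0$. Let $G_0$ be any $C^\infty$ function such that:

- $G_0=1+H(\varrho)$ for $1/2\le\varrho\le R_0+1$;
- $G_0\ge1$ for $\varrho\le R_0+2$;
- $G_0(y)=\|y\|^2/2$ for $\varrho\ge R_0+2$.

Let $\phi_1$ be smooth, radial, compactly supported, and equal to $\|y\|^2/2$ on the unit disc. Put $\phi(y)=R_1^2\phi_1(y/R_1)$, with $R_1$ fixed in Lemma A.5, and define

$$b(y)=\frac1\lambda\Big[\phi(y)-\mathbb E\phi\big(y-\lambda\nabla G_0(y)+\sqrt{2\lambda\nu_0}\,\xi\big)\Big].\tag{3}$$

By Taylor's formula, $b$ and each of its derivatives are bounded uniformly for small $\lambda$. It is radial near the origin, so $\nabla b(0)=0$.

**The bilevel instance.** Let $\chi:\mathbb R\to[-2,2]$ be smooth, with $\chi(x)=x$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. With $s=\sqrt{\nu/\nu_0}\le1$ and $y^1$ the first coordinate of $y$, set

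$$F(x,y)=\arctan y^1-\arctan x,\qquad G(x,y)=s^2\big[G_0(y/s)+\beta\chi(x/s)b(y/s)\big].\tag{4}$$

Additional lower-level coordinates enter $G$ through half their squared norm and do not affect the other iterates. For small $\beta>0$, we have $S(x)=\{0\}$ and $\Phi(x)=-\arctan x$, and the Hessian of $G$ has a bound depending only on $G_0$.

## 3 THEORETICAL INVESTIGATION

### 3.1 ASSUMPTIONS

**Assumption 3.1.** The variables are unconstrained and the clients have equal weights. Every client has exact gradients of $F$ and lower-level samples $G(x,y)+\langle\zeta,y\rangle$, with $\zeta\sim\mathcal N(0,\sigma^2I)$. There is one local step. The penalty $c\ge1$ and the server steps $\lambda_\theta=\lambda$, $\lambda_x=\lambda_y=r\lambda$ are constant. All variables start at zero.

**Assumption 3.2.** For some $L\ge1$, the functions $F,G$ are $C^2$ and $L$-smooth, and $|F|$, $\|\nabla F\|$, $\|\nabla_xG\|$ and $\|\nabla_yG(0,0)\|$ are at most $L$.

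These imply Assumptions 3.1 and 3.2 of [1], with zero heterogeneity. The next assumption is used only in Theorem 3.7.

**Assumption 3.3.** At the given $x$, the functions $F,\nabla_xF,\nabla_xG,\nabla^2_{yy}G$ are $C^\infty$ in $y$, with bounded derivatives of each order. Also, $\nabla^2_{yy}G\succeq\mu I$ outside a bounded set, for some $\mu>0$.

### 3.2 THE PENALTY THRESHOLD AND THE DIMENSION DICHOTOMY

Assumption 3.1 is in force throughout. We first record the upper bound, whose proof uses a Lyapunov function of the type in [16].

**Proposition 3.4** (Below the threshold). *Under Assumption 3.2, let $0<\gamma<1/(2L)$. There are $r_0\in(0,1)$ and $\lambda_0,C>0$, depending only on $L,\gamma$, such that for $r\le r_0$ and $\lambda\le\lambda_0$,*

$$\frac1T\sum_{t<T}\mathbb E\,c^2R_c(x_t,y_t)\le\frac{Cc^2}{r}\Big(\frac1{\lambda T}+d_y\nu\Big).$$

**Theorem 3.5** (Above the threshold). *There is an absolute constant $L$ with the following property. Fix $0<\gamma<1/(2L)$, $r\in(0,1]$ and $d_y\ge1$, with $d_y\ge2$ if $r=1$. There is $C=C(\gamma,r)$ such that, whenever $\lambda,\nu\le1/C$ and $c^2\nu\ge C$, some instance satisfying Assumption 3.2 has $\Phi(x)=-\arctan x$ and*

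$$\mathbb P\Big(\max_{t\le T}|x_t|\le C\sqrt\nu\Big)\ge1-CT\exp\big(-(c^2\nu)^{1/16}/C\big)\qquad\text{for all }T\ge1.$$

*If $r<1$, this instance is strongly convex in $y$, and $c^2R_c(x,y)\ge1/4$ for all $|x|\le1/2$ and all $y$.*

Substituting $\nu\asymp T^{-1/2}$ into these two results gives the exponent.

**Corollary 3.6.** *Take $L,\gamma$ as in Theorem 3.5. Fix $P,d_y$, $\sigma>0$ and $r\le r_0$, and let $\lambda\asymp T^{-1/2}$ and $c=T^p$.*

*(i) If $0\le p<1/4$, the average of $\mathbb E\,c^2R_c$ tends to zero uniformly over Assumption 3.2.*

*(ii) If $p>1/4$, there are instances depending on $T$ on which, with probability tending to one, every $t\le T$ has $|\Phi'(x_t)|\ge4/5$ and $\inf_yc^2R_c(x_t,y)\ge1/4$.*

Several remarks are in order. (1) Averaging the iterates, selecting the best one, or re-solving the lower level cannot repair this failure. (2) For $p<1/2$, noise is its only cause: on the same instances, noiseless MeFBO has $\Phi'(x_T)\to0$ (Appendix A.4). (3) Adding clients raises the barrier only as $\sqrt P$.

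For the next result, hold $x$ fixed in (1). Let $D_c$ be any limit point of $T^{-1}\sum_{t<T}\mathbb E[ch_t]$. Define the Gibbs relaxation

$$\Phi_\nu(x)=\frac{\int F(x,y)e^{-G(x,y)/\nu}dy}{\int e^{-G(x,y)/\nu}dy}.$$

**Theorem 3.7** (Dimension dichotomy). *Let $r=1$ and $\gamma>0$.*

*(i) Let $d_y=1$, and let Assumptions 3.2 and 3.3 hold. For every $\nu>0$ and $\lambda\le1/(2L)$, we have $\sup_c\|D_c\|<\infty$. Moreover, there are $C,\delta,\lambda_0>0$, depending on the instance and on $x,\gamma,\nu$, such that*

$$\|D_c-\nabla\Phi_\nu(x)\|\le C(c^{-\delta}+\lambda)\qquad\text{for }\lambda\le\lambda_0.$$

*(ii) Let $d_y\ge2$ and $\alpha\in(0,1/4]$. There is $C=C(\alpha,\gamma)$ such that, for all $\lambda,\nu\le1/C$, some instance satisfying Assumptions 3.2 and 3.3, with $L=L(\alpha)$, has $\Phi'(0)=-1$ and, at $x=0$,*

$$D_c\ge(c\sqrt\nu)^{1-\alpha}/C\qquad\text{for all }c\ge C/\sqrt\nu.$$

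Since $\|D_c\|\le L+2Lc$ always holds, the growth exponent in (ii) is optimal. In (i), if the global minimizer is unique and nondegenerate, Laplace's method gives $\nabla\Phi_\nu(x)\to\nabla\Phi(x)$ as $\nu\to0$. This is a long-run statement and gives no efficient mixing bound. Also, sending $\lambda\to0$ at fixed $\nu$ requires increasing the noise variance.

## 4 CONCLUSION

With one local step and a constant penalty, the exponent $1/4$ in MeFBO cannot be increased. Equal step sizes remove the divergence of the mean estimate for strongly convex lower levels, and for regular scalar ones at frozen $x$. In the plane, one hill separates the two copies, and the Moreau proximal term converts that separation into a force on $x$. Increasing penalty schedules and several local steps are not covered here.

# Appendix

## A PROOFS

### A.1 NOTATIONS

A superscript $+$ denotes the next iterate. For a function $V$ of the state, let $\mathcal AV=(\mathbb E[V^+\mid\text{past}]-V)/\lambda$. Round $j$ occurs at *time* $\lambda j$. Write $\langle\theta\rangle=(1+\|\theta\|^2)^{1/2}$. The constants $C,\kappa>0$ may change between occurrences. They do not depend on the penalty or, unless stated, on $\lambda$.

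For instance (4), we divide all iterates by $s$ and put $K=cs$. The rescaled iterates satisfy (1) with:

- penalty $K$ and noise level $\nu_0$;
- lower-level objective $G_0(y)+\beta\chi(x)b(y)$;
- upper-level gradient $(-\omega(x),\omega(y^1)e_1)$, where $\omega(u)=(1+s^2u^2)^{-1}$.

In Lemmas A.4–A.6, $\lambda$ is sufficiently small, $K$ is sufficiently large, and $x_t$ is any adapted process with $|\beta\chi(x_t)|\le2K^{-1/2}$.

### A.2 A PROOF SKETCH OF THEOREMS 3.5 AND 3.7

**Step 1. Separation.** Near the hill, a function homogeneous of degree $\alpha$ in $w$ grows in expectation. This amplifies a forcing of size $1/K$ into a mean squared separation of order at least $K^{-\alpha}$.

**Step 2. Force.** The proximal term adds $\|w\|^2/\gamma$ to the drift of $(\|y\|^2-\|\theta\|^2)/2$. The coupling (3) transfers this contribution to $h_t$.

**Step 3. Barrier.** The resulting force exceeds the true force $1/K$. An exponential moment bound then prevents $x$ from crossing.

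**Step 4. Dimension one.** Order preservation instead gives contraction of a moment of degree greater than one. Hence $c\,\mathbb Ew^2\to0$ on average.

### A.3 PRELIMINARY LEMMAS

In this subsection, $r=1$ and $\lambda\le1/(2L)$. We assume, uniformly along $x_t$, that $\|\nabla^2_{yy}G\|\le L$, that $\nabla^2_{yy}G\succeq\mu I$ outside a fixed ball, and that $\nabla_yF$ and $\nabla_yG(x_t,0)$ are bounded. This covers Theorem 3.7(i) and the rescaled planar instance.

**Lemma A.1.** *Almost surely $\|w_t\|\le C$, and $\sup_t\mathbb Ee^{\kappa\|\theta_t\|^2}\le C$. Uniformly in $q\in[1,2]$,*

$$\mathcal A\|\theta\|^2\le-\kappa\|\theta\|^2+C,\tag{5}$$

$$\mathcal A\big[\|w\|^q\|\theta\|^2\big]\le-\kappa\|w\|^q\|\theta\|^2+C\|w\|^q+Cc^{-q}\langle\theta\rangle^2.\tag{6}$$

*Proof.* The average Hessian on any sufficiently long segment is at least $\mu I/2$. Thus (2) gives $\|w^+\|\le(1-\lambda\mu/2)\|w\|+C\lambda$, so $w$ is bounded.

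The same argument on $[0,\theta]$ shows that the conditional mean $m$ of $\theta^+$ satisfies $\|m\|^2\le(1-\kappa\lambda)\|\theta\|^2+C\lambda$. This proves (5). For small $u>0$, Gaussian integration gives

$$\mathbb E\big[e^{u\|\theta^+\|^2}\mid\text{past}\big]\le e^{u\|\theta\|^2+\lambda(C-\kappa\|\theta\|^2)}\le(1-\lambda/2)e^{u\|\theta\|^2}+C\lambda,$$

which proves the exponential moment bound.

For $\|\theta\|$ larger than a constant $R$, the Hessian is positive on $[\theta,y]$. Therefore

$$\frac{\|w^+\|^q-\|w\|^q}{\lambda}\le C\|w\|^q\mathbf 1_{\|\theta\|\le R}+C\|w\|^{q-1}/c+Cc^{-q}.$$

Since $w^+$ is determined by the past, (6) follows from this bound, (5), and

$$\|w\|^{q-1}/c\le u\|w\|^q+c^{-q}/u\qquad(0<u\le1),\tag{7}$$

with $u$ small. ∎

**Lemma A.2.** *Fix a ball $B$ and numbers $R,t_0$. From any state with $\|\theta\|\le R$, the probability that $\theta$ lies in $B$ at all rounds between times $1$ and $t_0$ is at least some $\kappa>0$.*

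*Proof.* Let $\bar\theta$ move linearly to the center of $B$ during $[0,1]$ and then stay there. Let $E$ be the event that $\|\theta-\bar\theta\|$ stays below the radius of $B$ until time $t_0$.

Shift the means of the Gaussian increments, up to the first exit, so that $\theta-\bar\theta$ is a sampled Brownian motion with covariance $2\nu I$ per unit time. Under the resulting law $\mathbb P'$, the Brownian small-ball probability gives $\mathbb P'(E)\ge\kappa$. Each shift has norm at most $C\lambda$, so $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^{Ct_0/\nu}$. Cauchy–Schwarz yields $\mathbb P(E)\ge\kappa^2e^{-Ct_0/\nu}$. ∎

### A.4 LOWER BOUND ANALYSIS

For the planar landscape, define the linearized generator

$$\mathcal A^0=\nu_0\Delta_\theta-\nabla G_0(\theta)\cdot\nabla_\theta-\big(\nabla^2G_0(\theta)w\big)\cdot\nabla_w,$$

and let $\varrho=\|\theta-o\|$.

**Lemma A.3** (Expansion at the hill). *There are $\eta,\nu_0>0$ and a function $Z(\theta,w)$, depending only on $\alpha$, with these properties. It is smooth for $w\ne0$, positively homogeneous of degree $\alpha$ in $w$, and has bounded derivatives on $\|w\|=1$. Moreover:*

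*(i) Where $Z\ge0$ and $w\neq0$, we have $1<\varrho<R_0$, $Z\le(2\|w\|)^\alpha$, and $\mathcal A^0Z\ge\kappa\|w\|^\alpha$.*

*(ii) If $7/4\le\varrho\le9/4$, then $Z\ge\|w\|^\alpha/2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $z=\theta-o$. Let $w_\parallel,w_\perp$ be the radial and tangential components of $w$. On $1\le\varrho\le R_0$, define

$$M=|\bar w-w/z^2|=\big[(1-\varrho^{-2})^2w_\parallel^2+(1+\varrho^{-2})^2w_\perp^2\big]^{1/2},$$

$$Z_0=M^\alpha-a(\varrho^{-4}+\log\varrho)\|w\|^\alpha,\qquad Z=Z_0-\frac{2H(\varrho)}{H(1)}\|w\|^\alpha.$$

By homogeneity, assume $\|w\|=1$. Since $M\le2$, we have $Z<0$ on both boundary circles. Since $\varrho^{-4}+\log\varrho\ge1/2$, we have $M^\alpha\ge a/2$ on $\Sigma=\{Z\ge0\}$. Thus $Z$ is smooth near the compact set $\Sigma$. Interpolating with $-\|w\|^\alpha$ outside a neighborhood of $\Sigma$ gives a smooth global function that is negative off $\Sigma$.

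For $\eta<1/4$ and $\varrho\in[7/4,9/4]$, we have $H=0$ and $M\ge1/2$. Hence $Z\ge2^{-\alpha}-a\ge1/2$, proving (ii).

On the annulus,

$$\mathcal A^0=\nu_0\Delta_\theta+|H'|\,\mathcal T-H''\,w_\parallel\partial_{w_\parallel},\qquad\mathcal T=\partial_\varrho+\varrho^{-1}w_\perp\partial_{w_\perp}.$$

We estimate the three terms on $\Sigma$.

*Diffusion.* The function $\bar w-w/z^2$ is holomorphic in $z$, with derivative of modulus $2\varrho^{-3}$. Therefore $\Delta_\theta M^\alpha=4\alpha^2M^{\alpha-2}\varrho^{-6}\ge\alpha^2\varrho^{-6}$. As $\Delta\varrho^{-4}=16\varrho^{-6}$ and $\Delta\log\varrho=0$,

$$\Delta_\theta Z_0\ge16aR_0^{-6}.$$

*Radial contraction.* For $\varrho\le1+\eta$ and small $\eta$, the lower bound on $M$ gives

$$-w_\parallel\partial_{w_\parallel}Z_0=\alpha w_\parallel^2\big[a(\varrho^{-4}+\log\varrho)-M^{\alpha-2}(1-\varrho^{-2})^2\big]\ge\tfrac14\alpha a\,w_\parallel^2.$$

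*Tangential stretching.* At $\varrho=1$ and $w_\parallel=0$, we have $\mathcal TM^\alpha=-\alpha2^\alpha+\alpha2^\alpha=0$. So $\mathcal TZ_0=a(3-\alpha)$ there. By continuity on the compact set $\{M^\alpha\ge a/2\}$, there is $C_\alpha$, independent of small $\eta$, such that

$$\mathcal TZ_0\ge a-C_\alpha w_\parallel^2\qquad(\varrho\le1+\eta).$$

On $[1,1+\eta]$ we have $H''\ge(1-2\eta)\eta^{-2}|H'|$. For small $\eta$, the radial term therefore absorbs $C_\alpha|H'|w_\parallel^2$, and

$$\mathcal A^0Z_0\ge16a\nu_0R_0^{-6}+a|H'|.$$

Next, $H''\ge0$ and $-H'\ge H$ give

$$\mathcal A^0\big[-H\|w\|^\alpha\big]\ge-\nu_0H''+(H')^2-\alpha H|H'|\ge-\nu_0H''.$$

Consequently,

$$\mathcal A^0Z\ge16a\nu_0R_0^{-6}+a|H'|-2\nu_0H''/H(1).$$

On the compact set where $2H''/H(1)\ge8aR_0^{-6}$, the function $|H'|$ has a positive lower bound. For small $\nu_0$, we conclude that $\mathcal A^0Z\ge8a\nu_0R_0^{-6}$ throughout $\Sigma$. ∎

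**Lemma A.4** (Separation). *For the planar instance, conditionally on the state at any round, relabeled as round $0$,*

$$\lambda\sum_{j<N}\mathbb E\|w_j\|^2\ge\kappa K^{-\alpha}\lambda N-C\langle\theta_0\rangle^2.$$

*Proof.* For a large constant $A$, let $U=\max\{Z-(A/K)^\alpha,0\}$. By Lemma A.1, $U$ is bounded. Where $U>0$, the point $\theta$ lies in a fixed annulus and $\|w\|\ge A/(2K)$. There, Taylor expansion of (1) and (2) gives

$$|\mathcal AZ-\mathcal A^0Z|\le C\|w\|^\alpha\big(\sqrt\lambda+\|w\|+K^{-1/2}+A^{-1}\big).$$

Convexity gives $\mathcal AU\ge\mathbf 1_{U>0}\mathcal AZ$. Choose $A$ large, $\lambda$ small and $K$ large. The remaining error $C\|w\|^{1+\alpha}$ is absorbed by Lemma A.3 when $\|w\|$ is below a constant, and is at most $C\|w\|^2$ otherwise. Thus

$$\mathcal AU\ge\kappa K^{-\alpha}\mathbf 1_{U>0}-C\|w\|^2.\tag{8}$$

It remains to show that $U>0$ for a constant fraction of the time. Let $B$ have radius $1/4$ and center at distance $2$ from $o$. Put $A'=3^{1/\alpha}A$. By Lemma A.3(ii), $U>0$ whenever $\theta\in B$ and $\|w\|\ge A'/K$.

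If $\theta\in B$ and $\|w\|\le2A'/K$, both copies lie on the plateau. Then

$$w^+-w=-\lambda\omega(y^1)e_1/K+O(\lambda K^{-3/2}),$$

and $\omega(y^1)$ has a positive lower bound. So the first coordinate of $w$ decreases by at least $\kappa\lambda/K$ per round. If $\theta$ stays in $B$, then $\|w\|$ must exceed $2A'/K$ within constant time. It then stays above $A'/K$ for at least a positive constant time, since $\|w^+-w\|\le C\lambda(\|w\|+1/K)$.

Fix $R$. By Lemma A.2, each round with $\|\theta\|\le R$ is followed, within $C/\lambda$ rounds, by at least $\kappa/\lambda$ rounds with $U>0$ in expectation. For large $R$, (5) and Markov's inequality give

$$\lambda\sum_{j<N}\mathbb P(\|\theta_j\|\le R)\ge\lambda N/2-C\langle\theta_0\rangle^2.$$

Double counting yields $\lambda\sum_{j<N}\mathbb P(U_j>0)\ge\kappa\lambda N-C\langle\theta_0\rangle^2$. Summing (8) finishes the proof. ∎

Put $\mathcal V_j=1+\|y_j\|^2+\|\theta_j\|^2$.

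**Lemma A.5** (Force for equal steps). *For a sufficiently large constant $R_1$, the planar instance satisfies, conditionally on any starting round,*

$$\lambda\sum_{j<N}\mathbb E[b(y_j)-b(\theta_j)]\ge\kappa K^{-\alpha}\lambda N-C\mathcal V_0.\tag{9}$$

*Proof.* Let $\Gamma(y)=y-\lambda\nabla G_0(y)$ and $\tilde\phi(y)=\mathbb E\phi(y+\sqrt{2\lambda\nu_0}\xi)$. By (1) and (3),

$$\mathcal A[\phi(y)-\phi(\theta)]=-[b(y)-b(\theta)]+\frac1\gamma\int_0^1I(u)\,du+O(K^{-1/2}),$$

where

$$I(u)=\big\langle\nabla\tilde\phi(\Gamma(y)+u\lambda w/\gamma)-\nabla\tilde\phi(\Gamma(\theta)+u\lambda w/\gamma),\,w\big\rangle.$$

The Hessian of $\phi$ is the identity at zero and is $C/R_1$-Lipschitz. Also, $\langle\Gamma(y)-\Gamma(\theta),w\rangle\ge\|w\|^2/2$. Since $w$ is bounded,

$$I(u)\ge\tfrac12\|w\|^2-\frac{C}{R_1}\|w\|^2\langle\theta\rangle^2.$$

This constant and those in (6) are independent of $R_1$ once $K$ is large.

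Set $\Xi=\phi(y)-\phi(\theta)-(C_1/R_1)\|w\|^2\|\theta\|^2$. Choose $C_1$ large and then $R_1$ large. By (6) with $q=2$,

$$b(y)-b(\theta)\ge-\mathcal A\Xi+\frac{\|w\|^2}{4\gamma}-CK^{-1/2}\langle\theta\rangle^2.$$

We have $-C\langle\theta\rangle^2\le\Xi\le C$. Sum the last display and apply (5) and Lemma A.4. The term of order $K^{-1/2}\lambda N$ is absorbed because $\alpha<1/2$. ∎

**Lemma A.6** (Force for unequal steps). *For $r<1$, the scalar instance satisfies (9) with $\alpha=0$, and $\sup_j\mathbb Ee^{\kappa\mathcal V_j}\le C$.*

*Proof.* The vector $z=(y,\theta)^\top$ satisfies

$$z^+=(I-\lambda\mathsf A)z+\sqrt{2\lambda\nu_0}\binom r1\xi+O(\lambda K^{-1/2}),\qquad
\mathsf A=\begin{pmatrix}r(1-1/\gamma)&r/\gamma\\-1/\gamma&1+1/\gamma\end{pmatrix}.$$

The trace is $1+r+(1-r)/\gamma>0$ and the determinant is $r>0$. Hence $\|(I-\lambda\mathsf A)^j\|\le Ce^{-\kappa\lambda j}$ for small $\lambda$. Thus $z_j$ is a Gaussian vector of bounded covariance plus a bounded term, which gives the exponential moment bound.

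Let $z_j^*$ be the centered stationary Gaussian solution without the $O(\cdot)$ term, driven by the same noise. Then

$$\mathbb E\|z_j-z_j^*\|\le Ce^{-\kappa\lambda j}\mathcal V_0+CK^{-1/2}.$$

As $\lambda\to0$, its covariance tends to the solution $\mathsf S$ of

$$\mathsf A\mathsf S+\mathsf S\mathsf A^\top=2\nu_0(r,1)^\top(r,1).$$

Let $u=(1,-r)^\top$ and $v=(1,-1)^\top$. We have $u^\top\mathsf A=rv^\top$ and $u\perp(r,1)$. Testing the covariance equation against $u$ gives $u^\top\mathsf Sv=0$. Testing against $v$ gives $\mathsf Sv\ne0$. Since $(1-r)(1,1)^\top=2u-(1+r)v$,

$$\mathsf S_{11}-\mathsf S_{22}=-\frac{1+r}{1-r}\,v^\top\mathsf Sv<0.$$

Therefore $\mathbb E[\cos y^*-\cos\theta^*]$ tends to $e^{-\mathsf S_{11}/2}-e^{-\mathsf S_{22}/2}>0$. Summing the comparison with $z^*$ proves (9). ∎

**Proof of Theorem 3.5.** Use (4) with $\beta=K^{-1/2}$, and take $\alpha=1/8$. In both cases, (9) holds with this exponent. In rescaled variables,

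$$h_t=-\omega(x_t)/K+\beta\chi'(x_t)[b(y_t)-b(\theta_t)],\qquad|h_t|\le CK^{-1/2}.$$

For $x_t\le-2$ we have $h_t<0$, so $x_t\ge-3$ always.

Divide the run into blocks of $N=\lceil C_2K^{1/4}/\lambda\rceil$ rounds. Within a block, $x$ moves by at most $CK^{-1/4}<1/4$. Suppose a block begins with $|x|\le3/4$ and $\mathcal V\le K^{1/8}$. Then $\chi'=1$ throughout it. For large $C_2$ and then large $K$, its displacement $\Delta x$ satisfies, by (9),

$$\mathbb E\Delta x\le-r\beta\big(\kappa K^{-1/8}\lambda N-CK^{1/8}\big)+\lambda N/K\le-\kappa K^{-3/8}.$$

Hoeffding's lemma gives

$$\mathbb Ee^{u\Delta x}\le\exp\big(-\kappa uK^{-3/8}+Cu^2K^{-1/2}\big)\le1$$

for $u=\kappa' K^{1/8}$ with $\kappa'$ small. A block beginning below $-3/4$ ends below zero.

Stop at the first block boundary where $x>3/4$ or $\mathcal V>K^{1/8}$. The expectation of the stopped process $e^{ux}$ increases by at most one per block. The probability of stopping with $x>3/4$ within $T$ blocks is thus at most $(T+1)e^{-3u/4}$. By Lemmas A.1 and A.6, the other stopping event has probability at most $CTe^{-\kappa K^{1/8}}$.

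Outside these events, $|x_t|\le3$ for $t\le T$. Undoing the rescaling proves the probability bound, since $K^2=c^2\nu/\nu_0$.

Finally, let $r<1$ and use the original variables. The lower level is $1/2$-strongly convex and $\|\nabla^2_{xy}G\|\le C\beta$. If $\theta^*$ maximizes $\Upsilon$, then

$$c\nabla\Upsilon_c=\nabla F+c\,[\nabla G(x,y)-\nabla G(x,\theta^*)].$$

If this vector has norm below $1/2$, its $y$-component forces $c\|y-\theta^*\|\le3$. For $|x|\le1/2$, its $x$-component then has magnitude at least $4/5-3C\beta>1/2$, a contradiction. ∎

*The noiseless run.* The matrix $\mathsf A$ is stable for all $r\in(0,1]$. Near the origin, both rescaled instances follow the linear recursion of Lemma A.6 coordinatewise, with error $O(\lambda(\beta\|z\|+1/K))$. Without noise, $z$ therefore stays $O(1/K)$. The coupling contributes $O(\beta/K)$ to $h_t$, and only for $|x|\le2$. In the original variables, $x_{t+1}-x_t\ge r\lambda/(2c(1+x_t^2))$. Hence $x_T\to\infty$ if $\lambda T/c\to\infty$.

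**Proof of Theorem 3.7(ii).** Use the planar instance with a small $\beta$ independent of $c$, and freeze $x=0$. Since $\chi(0)=0$, Lemma A.5 applies. The estimate $ch_t$ equals $-1+K\beta[b(y_t)-b(\theta_t)]$, with $y_t,\theta_t$ rescaled. Thus (9) gives $D_c\ge\kappa\beta K^{1-\alpha}-1$ for all large $K$. ∎

### A.5 CONVERGENCE ANALYSIS

**Proof of Proposition 3.4.** The function $\Upsilon$ is $C$-smooth and $1/(2\gamma)$-strongly concave in $\theta$. Hence $\Upsilon_c$ is $C$-smooth. With $u=\nabla_{x,y}\Upsilon$ and $v=\nabla_\theta\Upsilon$, we also have $\|u-\nabla\Upsilon_c\|\le C\|v\|$.

The smooth function $V=2\Upsilon_c-\Upsilon$ is at least $-L$ and is initially at most $C$. For small $r$ and $\lambda$,

$$\mathcal AV\le-rR_c+r\|u-\nabla\Upsilon_c\|^2-\|v\|^2+C\lambda\big(r^2\|u\|^2+\|v\|^2\big)+Cd_y\nu\le-\tfrac r2R_c+Cd_y\nu.$$

Summation proves the claim. ∎

**Proof of Theorem 3.7(i).** We suppress $x$ and use primes for derivatives in $y$. It suffices to consider large $c$. Let

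$$Qf(y)=\mathbb Ef\big(y-\lambda G'(y)+\sqrt{2\lambda\nu}\,\xi\big),\qquad\pi\propto e^{-G/\nu}.$$

Refine the subsequence defining $D_c$ so that the finitely many time-averaged expectations below converge, and denote their limits by $\overline{\mathbb E}$. By telescoping, $\overline{\mathbb E}\mathcal AV=0$ whenever $|V|\le C\langle\theta\rangle^2$.

**Step 1. Poisson equations.** For $u$ with bounded derivatives of all positive orders, define $\phi_u$ by

$$\phi_u'(y)=\nu^{-1}e^{G(y)/\nu}\int_y^\infty(u-\pi u)e^{-G/\nu}.$$

It solves $\nu\phi_u''-G'\phi_u'=-(u-\pi u)$.

All derivatives of $\phi_u$ are bounded. To see this, consider a solution of $\nu v'-G'v=-k$ with polynomial growth, where $|k|\le C\langle y\rangle$. It has the integral representation above toward either infinity. Since $|k|\le C|G'|$ far from zero, $v$ is bounded. Apply this observation to the equation for $\phi_u'$ and, inductively, to its derivatives.

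Taylor expansion now gives

$$Q\phi_u-\phi_u=-\lambda(u-\pi u)+\lambda^2e_u,\qquad|e_u|+|e_u'|\le C\langle y\rangle^2.\tag{10}$$

For $u(y)=y$, the function $\psi=\phi_u'$ is positive. Differentiating (10) gives

$$(1-\lambda G'')Q\psi\le\psi-\lambda+C\lambda^2\langle y\rangle^2,\qquad\psi+|\psi'|\le C\langle y\rangle.\tag{11}$$

We use this $\psi$ for small $\lambda$.

For an arbitrary fixed $\lambda\le1/(2L)$, we use a different $\psi$. The chain $Q$ has a positive continuous transition density and a geometric drift for $\langle y\rangle$. The geometric ergodic theorem [17, Chapter 15] gives $|Q^j\mathrm{id}(y)-m|\le Ce^{-\kappa j}\langle y\rangle$, where $m$ is its invariant mean. Hence $\varphi=\lambda\sum_{j\ge0}Q^j(\mathrm{id}-m)$ has at most linear growth.

The function $\varphi$ is nondecreasing because $y-\lambda G'(y)$ is increasing. The identity $\varphi=\lambda(\mathrm{id}-m)+Q\varphi$ and Gaussian smoothing show that $\psi=\varphi'\ge\lambda$ satisfies (11) without its $\lambda^2$ term. With this choice, constants may depend on $\lambda$.

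**Step 2. Contraction near the diagonal.** Equation (2) reads

$$w^+=(1-\lambda G''(\theta))w+O\big(\lambda(w^2+1/c)\big).$$

For $q\in(1,2]$, (11) therefore gives

$$\mathcal A[|w|^q\psi(\theta)]\le|w|^q\big[-1+C(q-1+|w|)\langle\theta\rangle+C\lambda\langle\theta\rangle^2\big]+C\langle\theta\rangle\big(|w|^{q-1}/c+c^{-q}\big).$$

The term $C\lambda\langle\theta\rangle^2$ is absent for the second choice of $\psi$.

Let $W=|w|^q(\psi(\theta)+\eta_1\theta^2)$. Choose $\eta_1>0$ small enough that $\eta_1$ times the term $C|w|^q$ in (6) is at most $|w|^q/2$. Then choose $q-1$ small and, for the first choice of $\psi$, choose $\lambda$ small. Using (6), (7) and boundedness of $w$, we obtain

$$\mathcal AW\le-\kappa|w|^q\langle\theta\rangle^2+C\mathbf 1_E+Cc^{-q}\langle\theta\rangle^2,\qquad E=\{|\theta|\le R,\ |w|\ge\rho\},\tag{12}$$

for some constants $R,\rho>0$.

**Step 3. Removing the exceptional set.** Let $W_*=\inf_EW>0$. Concavity gives $\mathcal A\min\{W,W_*\}\le\mathbf 1_{W<W_*}\mathcal AW$. Averaging and using (12),

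$$\overline{\mathbb E}\big[|w|^q\mathbf 1_{W<W_*}\big]\le Cc^{-q}.\tag{13}$$

Choose a bounded interval $B$ so far from zero that $G''\ge\mu$ between $\theta$ and $y$ whenever $\theta\in B$. There, $|w^+|\le(1-\lambda\mu)|w|+L\lambda/c$. By Lemma A.2, from any state in $E$ we reach $W<W_*$ at a fixed large time with probability at least $\kappa$, provided $c$ is large.

At that time $|w|$ still has a positive lower bound, because $|w^+|\ge(1-\lambda L)|w|-L\lambda/c$. So (13) implies $\overline{\mathbb E}\mathbf 1_E\le Cc^{-q}$. Averaging (12) gives $\overline{\mathbb E}[|w|^q\langle\theta\rangle^2]\le Cc^{-q}$. By Hölder's inequality and boundedness of $w$,

$$\overline{\mathbb E}\big[|w|\langle\theta\rangle^2\big]\le C/c,\qquad\overline{\mathbb E}w^2\le Cc^{-q}.\tag{14}$$

Since $\|ch_t\|\le L+Lc|w_t|$, this proves that $D_c$ is bounded.

**Step 4. Identifying the limit.** Take $\lambda$ small. Averaging $\mathcal A\phi_u(y)$ and using (10) and (14) gives

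$$\overline{\mathbb E}u(y)=\pi u+O(\lambda+1/c).\tag{15}$$

Fix a coordinate $i$ and put $v=\partial_{x_i}G$. By (1) and (10),

$$\mathcal A[\phi_v(y)-\phi_v(\theta)]=-[v(y)-v(\theta)]-\frac{\phi_v'(y)F'(y)}c+O\Big(w^2+\lambda|w|\langle\theta\rangle^2+\frac{\lambda\langle\theta\rangle}c\Big).$$

Average, multiply by $c$, and apply (14). Then apply (15) with $u=\partial_{x_i}F-\phi_v'F'$. This yields

$$(D_c)_i=\pi(\partial_{x_i}F)-\pi(\phi_v'F')+O(c^{1-q}+\lambda).$$

Integration by parts gives $\pi(\phi_v'F')=\nu^{-1}\operatorname{Cov}_\pi(v,F)$. Differentiating the definition of $\Phi_\nu$ gives

$$\partial_{x_i}\Phi_\nu=\pi(\partial_{x_i}F)-\nu^{-1}\operatorname{Cov}_\pi(v,F).$$

The claim follows with $\delta=q-1$. ∎
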